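# A Short Proof of the Average Prospect Theorem for Finite Markov Decision Processes, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Shen, Grünewälder and Obermayer on finite risk-sensitive Markov decision processes assumes that the prospect maps contract the Hilbert semi-norm in $K$ steps. It asserts that the average prospect optimality equation has a solution and that value iteration converges to it. We show by a two-state example that the second assertion is false, even modulo constants. Under exactly the original assumptions, we prove the first assertion together with the convergence, modulo constants, of value iteration with step size $1/2$. One short argument gives both and uses no fixed point theorem. For the original iteration, we prove convergence modulo constants if in addition $K=1$ or the prospect map has fixed supports, as the classical and entropic maps do.

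## 1 Introduction

An agent who cares about risk may evaluate the next state by its worst case, or by an exponential utility, instead of its mean. Shen, Grünewälder and Obermayer [12] treat such evaluations in *Markov decision processes* (MDPs) through *prospect maps*. Their main result, [12, Theorem 4.2], concerns the long-run average. Assuming that every composition of $K$ prospect maps is a contraction in the Hilbert semi-norm, it claims that 1) the optimality equation $Fh=h+\rho$ has a solution, and 2) $F^tv_0\to h$ for every $v_0$.

The second claim has to be read modulo constants, since $F^th=h+t\rho$. Even then it is false (Example 5.1), so the theorem cannot be proved as printed. The same example refutes [12, Proposition 4.2], on which the original proof of both claims rests. The later papers [13, 14] work with a one-step Doeblin-type condition instead.

The shortest repair we know from the literature begins with a boundedness estimate and then calls on general theorems. Existence follows from the bounded-orbit theorem of Nussbaum, for which Gaubert and Gunawardena [5, Theorem 9] give an elementary proof; see also [1]. That proof identifies the growth rate, takes a lower limit of the normalized orbit, and iterates again from there. For an algorithm, one averages $F$ with the identity, following Krasnoselskii [8] and Schweitzer [11]. Convergence is then deduced from Ishikawa's theorem [7], as in [6, Theorem 11] and [2, Theorem 15], or from the structure of limit sets, as in Lins [9]. Ishikawa's estimates for bounded averaged iterations in normed spaces can also supply existence.

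None of these results is needed here. Along a limiting orbit of the averaged iteration, a state with the largest Bellman residual must have had the largest residual at all earlier times, and likewise for the smallest. Unless the residual is constant, the values at these two states separate linearly, which contradicts boundedness. The passage to a limiting orbit follows Edelstein [4], who relies on strict convexity of the norm. The monotonicity of the extreme residuals is classical for MDPs [10]. Lins [9] also traces an extremum backwards in time, in a setting where a fixed point is assumed.

Our contributions are: 1) a short, self-contained proof, under the original assumptions, that the optimality equation is solvable and that the averaged iteration converges modulo constants (Theorem A); 2) a proof of the original convergence claim, modulo constants, when moreover $K=1$, or the prospect map has fixed supports, or the conclusion of [12, Proposition 4.2] holds (Theorem B); 3) examples showing that the original assumptions alone give neither that convergence nor uniqueness of $h$ modulo constants.

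Secs. 2 and 3 fix the notation. The proofs are in Sec. 4, with the main argument in Sec. 4.2, and the examples are in Sec. 5. The two assumptions carry the same numbers as in [12].

## 2 Setup

The state space $\mathbf X$ and the action space $\mathbf A$ are finite, $N=|\mathbf X|$, and $r(x,a)$ is the reward. Functions on $\mathbf X$ are vectors in $\mathbb R^N$, ordered elementwise. Real numbers are identified with constant vectors. The *Hilbert semi-norm* is
$$\|v\|_H:=\max v-\min v,$$
and likewise $\|r\|_H:=\max_{x,a}r(x,a)-\min_{x,a}r(x,a)$.

We call $h$ a *limit point* of $(v_t)$ if $\|v_{t_j}-h\|_H\to0$ along a subsequence. Every sequence bounded in $\|\cdot\|_H$ has one, by the Bolzano–Weierstrass theorem applied to $v_t-\min v_t$.

Let $\Delta$ be the set of one-step policies $\pi(a|x)$, and let $\Delta_D$ be the subset of deterministic ones, written $f:\mathbf X\to\mathbf A$. Put $r^\pi(x):=\sum_a\pi(a|x)r(x,a)$. A Markov policy is a sequence $\boldsymbol\pi=[\pi_0,\pi_1,\dots]$ in $\Delta$, and $f^\infty:=[f,f,\dots]$.

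## 3 Prospect Maps in MDPs

### 3.1 Markov Prospect Maps

A time-homogeneous Markov *prospect map* assigns to each pair $(x,a)$ a function $R(\cdot|x,a):\mathbb R^N\to\mathbb R$ such that

- $R(u|x,a)\le R(v|x,a)$ whenever $u\le v$;
- $R(v+c|x,a)=R(v|x,a)+c$ for $c\in\mathbb R$;
- $R(0|x,a)=0$.

The transition model $Q(y|x,a)$ enters only through $R$.

**Assumption 3.1.** *For $\pi\in\Delta$, the map $R^\pi$ is given by $(R^\pi v)(x)=\sum_a\pi(a|x)R(v|x,a)$.*

For $\alpha\in[0,1]$, define
$$F^\pi_\alpha v:=r^\pi+\alpha R^\pi v,\qquad (F_\alpha v)(x):=\max_{a}\{r(x,a)+\alpha R(v|x,a)\}.$$
The subscript is omitted when $\alpha=1$. We have $F_\alpha^\pi v\le F_\alpha v$ for all $\pi$. Equality holds for any $f\in\Delta_D$ that selects maximizing actions, and such an $f$ is called *greedy* for $v$.

### 3.2 Nonexpansiveness

A map $G:\mathbb R^N\to\mathbb R^N$ is *topical* if it is monotone and commutes with the addition of constants. Applying $G$ to $v+\min(u-v)\le u\le v+\max(u-v)$ gives
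$$\min(u-v)\le Gu-Gv\le\max(u-v).\tag{1}$$
In particular, $G$ is nonexpansive in both $\|\cdot\|_H$ and $\|\cdot\|_\infty$.

Define the *residual* and the *averaged operator* by
$$Dv:=Fv-v,\qquad Lv:=\tfrac12(v+Fv)=v+\tfrac12Dv.$$
The maps $R^\pi$, $F$ and $L$ are topical. By Eq. 1, both $Fu-Fv$ and $u-v$ take their values in $[\min(u-v),\max(u-v)]$. Hence
$$\|Du-Dv\|_\infty\le\|u-v\|_H.\tag{2}$$

## 4 Discounted and Average Prospect

### 4.1 Objectives and Optimality Equations

We first recall why the optimality equations solve the control problems. This standard comparison argument is the one in [12], and the later proofs do not depend on it.

The finite-stage prospect is $J_{\alpha,T}(\boldsymbol\pi):=F_\alpha^{\pi_0}\cdots F_\alpha^{\pi_T}0$. By nonexpansiveness,
$$\|J_{\alpha,T}(\boldsymbol\pi)-F_\alpha^{\pi_0}\cdots F_\alpha^{\pi_T}v\|_\infty\le\alpha^{T+1}\|v\|_\infty.\tag{3}$$

Let $\alpha<1$. Taking $v=r^{\pi_{T+1}}$ shows that the increments of $J_{\alpha,T}$ are summable, so $J_\alpha:=\lim_TJ_{\alpha,T}$ exists. Put $J^*_\alpha:=\sup_{\boldsymbol\pi}J_\alpha(\boldsymbol\pi)$. If $v\ge F_\alpha v$, then $v\ge F_\alpha^{\pi_0}\cdots F_\alpha^{\pi_T}v$ for every $\boldsymbol\pi$, so $v\ge J_\alpha^*$. If $v\le F_\alpha v$ and $f$ is greedy for $v$, then $v\le(F_\alpha^f)^{T+1}v$, so $v\le J_\alpha(f^\infty)\le J^*_\alpha$. Thus $v=F_\alpha v$ implies $v=J_\alpha^*$. These three statements are [12, Theorem 4.1].

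The *average prospect* is $J(\boldsymbol\pi):=\liminf_T\frac1TJ_{1,T}(\boldsymbol\pi)$. Its optimality equation (APOE) is
$$Fh=h+\rho,\qquad h\in\mathbb R^N,\ \rho\in\mathbb R.$$
A solution satisfies $F^{\pi_0}\cdots F^{\pi_T}h\le h+(T+1)\rho$, with equality when $\boldsymbol\pi=f^\infty$ and $f$ is greedy for $h$. By Eq. 3, $\sup_{\boldsymbol\pi}J(\boldsymbol\pi)=J(f^\infty)=\rho$. In particular, $\rho$ is unique.

### 4.2 Average Prospect

**Assumption 4.1.** *There are an integer $K\ge1$ and $\beta\in[0,1)$ such that, for all $f_1,\dots,f_K\in\Delta_D$ and $u,v\in\mathbb R^N$,*
$$\|R^{f_K}\cdots R^{f_1}u-R^{f_K}\cdots R^{f_1}v\|_H\le\beta\|u-v\|_H.$$

We use this assumption only to bound a vector by its residual.

**Lemma 4.1.** *Under Assumptions 3.1 and 4.1, every $v\in\mathbb R^N$ satisfies*
$$(1-\beta)\|v\|_H\le K\big(\|Dv\|_H+\|r\|_H\big).$$

*Proof.* Let $f$ be greedy for $v$ and put $G:=R^f$, so that $Gv-v=Dv-r^f$. Since $G0=0$ and $G$ is nonexpansive,
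$$\|v\|_H\le\|G^Kv\|_H+\sum_{k=0}^{K-1}\|G^{k+1}v-G^kv\|_H\le\beta\|v\|_H+K\|Dv-r^f\|_H.\qquad\square$$

**Theorem A.** *Let Assumptions 3.1 and 4.1 hold. Then the APOE has a solution. Moreover, for every $v_0\in\mathbb R^N$ there is a solution $(h,\rho)$ such that the iterates $v_{t+1}=\frac12(v_t+Fv_t)$ satisfy $\|v_t-h\|_H\to0$ and $Fv_t-v_t\to\rho$.*

*Proof.* For any $v$ we have $D(Lv)=\frac12Dv+\big(F(Lv)-Fv\big)$ and $Lv-v=\frac12Dv$. So Eq. 1 gives
$$\tfrac12(Dv+\min Dv)\le D(Lv)\le\tfrac12(Dv+\max Dv).\tag{4}$$
Along any orbit of $L$, therefore, the maximum of the residual cannot rise and its minimum cannot fall. Hence $\|Dv_t\|_H$ decreases to some $\delta\ge0$. By Lemma 4.1, $\|v_t\|_H\le C$ for some $C$ and all $t$.

Let $h$ be a limit point of $(v_t)$, along the times $t_j$, and put $h_n:=L^nh$. Since $L$ is nonexpansive, $\|v_{t_j+n}-h_n\|_H\to0$. With Eq. 2, this gives
$$\|h_n\|_H\le C,\qquad\|Dh_n\|_H=\delta\qquad\text{for all }n\ge0.$$
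The number $\max Dh_n$ cannot rise, $\min Dh_n$ cannot fall, and their difference is constant. So both are constant, say $M$ and $m$.

Fix $n$ and choose states $x,y$ with $Dh_n(x)=M$ and $Dh_n(y)=m$. By Eq. 4, $Dh_{k+1}(x)=M$ forces $Dh_k(x)=M$, and $Dh_{k+1}(y)=m$ forces $Dh_k(y)=m$. Thus $h_n-h=\frac12\sum_{k<n}Dh_k$ equals $nM/2$ at $x$ and $nm/2$ at $y$, and
$$n\delta/2\le\|h_n-h\|_H\le2C.$$
Since $n$ is arbitrary, $\delta=0$. So $Dh$ is a constant $\rho$, which is the APOE.

Finally, $Lh=h+\rho/2$, so $\|v_t-h\|_H$ is nonincreasing. It tends to $0$ along a subsequence, hence along the whole sequence. Eq. 2 gives $Dv_t\to\rho$. $\square$

**Remarks.** 1) The proof uses only $\|(R^f)^Kv\|_H\le\beta\|v\|_H$, that is, Assumption 4.1 for stationary policies with one argument equal to $0$. 2) The theorem asserts no rate of convergence, and $h$ may depend on $v_0$ even modulo constants (Example 5.2). 3) The original iteration always has the correct growth rate, because $\|F^tv_0-h-t\rho\|_\infty\le\|v_0-h\|_\infty$.

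**Value iteration.** Theorem A justifies the following algorithm, for any tolerance $\epsilon>0$:

1. choose any $v\in\mathbb R^N$;
2. while $\|Fv-v\|_H\ge\epsilon$, replace $v$ by $\frac12(v+Fv)$;
3. return the interval $[\min Dv,\max Dv]$ and a policy greedy for $v$.

The loop terminates because $Dv_t\to\rho$. By Eq. 4 the successive intervals are nested, so each contains $\rho$. As in Eq. 2, each of the finitely many numbers $r(x,a)+R(v_t|x,a)-v_t(x)$ converges to its value at $h$. For all large $t$, every policy greedy for $v_t$ is therefore greedy for $h$, and hence optimal.

### 4.3 Value Iteration without Averaging

The original iteration needs an additional hypothesis.

**Definition 4.1.** *A prospect map has* fixed supports *if for each $(x,a)$ there is a set $S(x,a)\subseteq\mathbf X$ such that, whenever $u\le v$,*
$$R(u|x,a)=R(v|x,a)\iff u=v\text{ on }S(x,a).$$

**Proposition 4.1.** *Let Assumptions 3.1 and 4.1 hold, and suppose that $K=1$ or that $R$ has fixed supports. Then*
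$$\|F^Ku-F^Kv\|_H<\|u-v\|_H\quad\text{whenever }\|u-v\|_H>0.\tag{5}$$

*Proof.* Suppose Eq. 5 fails for $u,v$, and put $u_t:=F^tu$ and $v_t:=F^tv$. By Eq. 1, the vectors $u_t-v_t$, $0\le t\le K$, then have a common maximum $M$ and a common minimum $m<M$. Let $A_t$ and $B_t$ be the sets where these two values are attained. They are nonempty and disjoint.

For $1\le t\le K$, let $f_t$ select actions greedy for $u_{t-1}$ on $A_t$, and greedy for $v_{t-1}$ elsewhere. Then
$$R^{f_t}u_{t-1}-R^{f_t}v_{t-1}\ \text{ is }\ \ge M\text{ on }A_t\ \text{ and }\ \le m\text{ on }B_t.\tag{6}$$
If $K=1$, this already contradicts Assumption 4.1.

Now let $R$ have fixed supports. Since $v_{t-1}+m\le u_{t-1}\le v_{t-1}+M$, both inequalities in Eq. 6 are equalities. Hence $S(x,f_t(x))\subseteq A_{t-1}$ for $x\in A_t$, and $S(x,f_t(x))\subseteq B_{t-1}$ for $x\in B_t$. Let $w_0$ be the indicator of $A_0$ and put $w_t:=R^{f_t}w_{t-1}$. By induction, comparing $w_{t-1}$ with the constants $1$ and $0$, we get $0\le w_t\le1$, with $w_t=1$ on $A_t$ and $w_t=0$ on $B_t$. So $\|w_K\|_H=1$, whereas Assumption 4.1 gives $\|w_K\|_H\le\beta$. $\square$

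**Theorem B.** *Let Assumptions 3.1 and 4.1 hold. Suppose also that i) $K=1$, or ii) $R$ has fixed supports, or iii) $F^K$ is a contraction in $\|\cdot\|_H$. Then the solution $h$ of the APOE is unique up to a constant, and for every $v_0$ the sequence $F^tv_0-t\rho$ converges to $h$ plus a constant.*

*Proof.* Eq. 5 holds in all three cases, and we argue as in [3]. Take a solution $(h,\rho)$ from Theorem A. The sequence $\|F^tv_0-h\|_H$ decreases to some $\delta$, so $(F^tv_0)$ has a limit point $w$. Then $\|w-h\|_H=\delta=\|F^Kw-F^Kh\|_H$, and Eq. 5 forces $\delta=0$.

By Eq. 1, the maximum of $F^tv_0-t\rho-h$ is nonincreasing and its minimum is nondecreasing. Their difference tends to $0$, so this vector converges to a constant. Taking another solution as $v_0$ gives uniqueness. $\square$

**Remark.** Condition iii) is the conclusion of [12, Proposition 4.2]. Theorem B therefore covers every instance in which that step of the original argument is true.

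## 5 Examples

**Classical MDPs and entropic maps.** The maps
$$\sum_yQ(y|x,a)v(y)\qquad\text{and}\qquad\frac1\lambda\log\sum_yQ(y|x,a)e^{\lambda v(y)},\quad\lambda\ne0,$$
have the fixed supports $S(x,a)=\{y:Q(y|x,a)>0\}$. Under Assumptions 3.1 and 4.1, Theorem B applies to them, for either sign of $\lambda$.

**Example 5.1 (Minimax map: value iteration oscillates).** Take two states, one action and $r=(1,0)$. State 1 moves to either state with probability $1/2$, and state 2 moves to state 1. This chain is irreducible and aperiodic. The minimax map $R(v|x)=\min_{Q(y|x)>0}v(y)$, one of the examples in [12, Sec. 5], is
$$R(p,q)=(\min\{p,q\},\,p).$$
Both coordinates of $R^2(p,q)$ equal $\min\{p,q\}$, so Assumption 4.1 holds with $K=2$ and $\beta=0$. Assumption 3.1 is trivial. However, $F(p,q)=(1+\min\{p,q\},\,p)$, and so
$$F^{2k}0=(k,k),\qquad F^{2k+1}0=(k+1,k).$$
Thus $\|F^{t+1}0-F^t0\|_H=1$ for all $t$, and the iterates do not converge modulo constants. In contrast, $L0=(\frac12,0)$ already solves the APOE, with $\rho=\frac12$.

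Here $F^2$ fixes both $(0,0)$ and $(1,0)$ modulo constants, which contradicts [12, Proposition 4.2]. The proof of that proposition moves the intermediate rewards into the innermost argument of the prospect maps. The resulting sum depends on the path and not only on the last state, so Assumption 4.1 does not apply to it.

**Example 5.2 (Mixed risk-preference: $h$ is not unique).** Let $\varphi(s):=\min\{\max\{s-1,0\},1\}$. Take two states, one action, $r=(1,0)$ and
$$R(p,q)=(q+\varphi(p-q),\,q).$$
This is a prospect map, because $\varphi$ is nondecreasing, is $1$-Lipschitz and vanishes at $0$. Since $\varphi\circ\varphi=0$, Assumption 4.1 again holds with $K=2$ and $\beta=0$. Yet every $h=(s,0)$ with $1\le s\le2$ solves the APOE, with $\rho=0$.

## References

[1] M. Akian, S. Gaubert, and A. Hochart. A game theory approach to the existence and uniqueness of nonlinear Perron–Frobenius eigenvectors. arXiv:1812.09871, 2018.

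[2] M. Akian, S. Gaubert, U. Naepels, and B. Terver. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii–Mann iteration. arXiv:2305.02458, 2023.

[3] M. Edelstein. On fixed and periodic points under contractive mappings. *Journal of the London Mathematical Society*, 37:74–79, 1962.

[4] M. Edelstein. A remark on a theorem of M. A. Krasnoselski. *American Mathematical Monthly*, 73:509–510, 1966.

[5] S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the American Mathematical Society*, 356(12):4931–4950, 2004.

[6] S. Gaubert and N. Stott. A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices. arXiv:1805.03284, 2018.

[7] S. Ishikawa. Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proceedings of the American Mathematical Society*, 59:65–71, 1976.

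[8] M. A. Krasnoselskii. Two remarks on the method of successive approximations. *Uspekhi Matematicheskikh Nauk*, 10:123–127, 1955.

[9] B. Lins. Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098, 2022.

[10] A. R. Odoni. On finding the maximal gain for Markov decision processes. *Operations Research*, 17:857–860, 1969.

[11] P. J. Schweitzer. Iterative solution of the functional equations of undiscounted Markov renewal programming. *Journal of Mathematical Analysis and Applications*, 34:495–501, 1971.

[12] Y. Shen, S. Grünewälder, and K. Obermayer. A unified framework for risk-sensitive Markov decision processes with finite state and action spaces. Preprint, November 1, 2011.

[13] Y. Shen, W. Stannat, and K. Obermayer. Risk-sensitive Markov control processes. *SIAM Journal on Control and Optimization*, 51, 2013. arXiv:1110.6317.

[14] W. Wang and E. Delage. Planning and learning in average risk-aware MDPs. arXiv:2503.17629, 2025.
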